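# Proving That Submodularity Is as Hard to Test in ℓ₂ Distance as It Is to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Although submodularity of bounded functions can be tested in $\ell_p$ distance with a number of queries independent of the dimension, the dependence on the distance $\epsilon$ has remained open. The known testers are exponential in a power of $1/\epsilon$, and to our knowledge no superpolynomial lower bound has been published. This paper proves that the query complexity is $2^{\tilde\Theta(\epsilon^{-2p/(2p+1)})}$ for every fixed $p\ge2$. In $\ell_2$ this is $2^{\tilde\Theta(\epsilon^{-4/5})}$, the same exponent as for learning. The lower bound holds for every $p\ge1$ and for adaptive testers with two-sided error. To prove it, we write the difference between a function's averages on rare and on typical inputs as a sum of pairwise interactions. We then construct exponentially rare families of inputs for which the signs of these interactions bound the difference from both sides.

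## 1 Introduction

Submodularity models diminishing returns in sensor placement, data selection and the learning of valuations. Algorithms for these tasks usually assume that their value oracle is submodular, so it is natural to ask what it costs to check this assumption [2].

We use the $\ell_p$-testing model [4, 6], with norms taken under the uniform distribution. A tester queries a function $f:\{0,1\}^n\to[0,1]$. With probability at least $2/3$, it must accept if $f$ is submodular, and reject if $\|f-g\|_p\ge\epsilon$ for every submodular $g:\{0,1\}^n\to[0,1]$. Let $Q_p(\epsilon)$ be the least number of queries that suffices in every dimension.

Table 1 shows that earlier work leaves an exponential gap for $Q_p(\epsilon)$. In particular, it does not decide whether testing is cheaper than learning, which is a basic question about any function class [11].

**Table 1: Query bounds for submodular functions.**

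| Paper | Task | Queries |
|---|---|---|
| Seshadhri and Vondrák [2] | Hamming testing | at most $(1/\epsilon)^{O(\sqrt n\log n)}$ |
| Palit and Yoshida [3] | Hamming testing | at least $2^{\Omega(\sqrt n)}$ |
| Blais and Bommireddi [6] | $\ell_p$ testing | at most $2^{\tilde O(\epsilon^{-\max\{2,p\}})}$ |
| Feldman and Vondrák [7] | $\ell_2$ learning | between $2^{\Omega(\epsilon^{-4/5})}$ and $2^{\tilde O(\epsilon^{-4/5})}\log n$ |
| This paper | $\ell_p$ testing, $p\ge2$ | $2^{\tilde\Theta(\epsilon^{-2p/(2p+1)})}$ |

To reach the learning exponent, our hard instances meet three requirements.

*Requirement 1:* Finding a violation of submodularity takes $2^{\Omega(n)}$ queries.

*Requirement 2:* Values at typical inputs control the average values at the rare violations, without a polynomial loss.

*Requirement 3:* Changing only a few of the values that cause a violation does not remove it cheaply.

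**Using interactions to control the transfer of values.** Zhang et al. [1] decompose a change in a network's loss into pairwise interactions. They evaluate the sum of these interactions by telescoping, and relate it to the transfer of adversarial perturbations between networks. A similar decomposition appears in the transfer of a function's values from typical inputs to rare ones. The transfer error is again a sum of pairwise interactions, and submodularity fixes its sign.

**Theorem 1.** (**The query complexity of testing submodularity,** proof in Sections 4 and 5.) *Fix $1\le p<\infty$. Then $\log Q_p(\epsilon)=\tilde\Omega(\epsilon^{-2p/(2p+1)})$. If $p\ge2$, then*
$$\log Q_p(\epsilon)=\tilde\Theta\big(\epsilon^{-2p/(2p+1)}\big).$$

Tildes hide powers of $\log(1/\epsilon)$ and constants depending on $p$. The proof has three parts.

**1. Proving two-sided transfer.** Forcing two inputs to agree lowers the mean of a submodular function, and forcing them to disagree raises it. We combine the two operations to obtain rare families on which the mean can be neither raised nor lowered cheaply.

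**2. Hiding violations in the rare families.** We give each family a random label. A violation occurs only when the two halves of the input carry conflicting labels.

**3. Matching the lower bound.** We give a tester based on low-degree approximation.

**Contributions.**

- The main contribution is the lower bound and the transfer theorem behind it. For $p>1$, the hard instances are far from all real-valued submodular functions, whatever their range.
- For fixed $p>1$, we obtain a $2^{\Omega(n)}$ lower bound at inverse-polynomial distance. Hamming testing at such distances needs only $2^{\tilde O(\sqrt n)}$ queries [2].

## 2 Related work

**Testing submodularity.** Palit and Yoshida [3] recently determined the Hamming complexity up to a logarithmic factor in the exponent. They note that their instances are exponentially close to submodular in every $\ell_p$ distance.

Our construction shares their outline. Two halves of the input carry addresses, violations occur at matching addresses, and the relevant slices are structured in one half. Their argument moves values through about $\sqrt n$ coordinate changes and supports addresses of $\Theta(\sqrt n)$ bits. Our transfer theorem supports addresses of $\Omega(n)$ bits.

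Strings whose paired coordinates agree also appear in an example of Seshadhri and Vondrák [2]. Testers in $\ell_p$ distance are given in [5, 6, 10].

**Learning submodular functions.** Planting arbitrary data on the middle layer of a concave function is due to Feldman, Kothari and Vondrák [8]. Our upper bound combines known tools: junta and spectral approximation [5, 7], truncated noise operators [9], the boosting argument of [16], and testing by implicit learning [6, 15]. For $p=2$, this combination is routine.

**Interaction.** The interactions used in [1] are averages of second differences, following Grabisch and Roubens [12]. Comparing distributions through the signs of second differences is the classical supermodular order [13]. Lemma 1 below is an instance of it.

## 3 The relationship between transfer and interactions

### 3.1 Interactions

We identify $x\in\{0,1\}^n$ with a set of size $|x|$. The marginal of a coordinate is $\partial_ah(x)=h(x\cup\{a\})-h(x\setminus\{a\})$. The interaction between distinct coordinates is $I_{ab}h=\partial_a\partial_bh$.

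A function is submodular exactly when all its interactions are nonpositive. This property is preserved by fixing or identifying coordinates, by averaging, and by adding affine functions. The mean of a submodular function over $\{|x|=i\}$ is concave in $i$, because its second difference is an average interaction.

### 3.2 Equal pairs vs. opposite pairs

**Lemma 1.** (**The transfer error is a sum of interactions.**) *Take disjoint pairs of coordinates, and fix all other coordinates. Let $\mathbb E^+$, $\mathbb E^-$ and $\mathbb E^0$ draw the pairs independently and uniformly from $\{00,11\}$, $\{01,10\}$ and $\{0,1\}^2$, respectively. For submodular $h$,*
$$\mathbb E^+h\le\mathbb E^0h\le\mathbb E^-h.$$

*Proof.* Start from $\mathbb E^0$ and change one pair at a time. Making $(a,b)$ equal changes the mean by $\frac14\mathbb E\,I_{ab}h\le0$. Making it opposite changes the mean by $-\frac14\mathbb E\,I_{ab}h\ge0$. These changes telescope. ∎

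### 3.3 Obtaining both inequalities on one family

Each half of Lemma 1 controls only one side. To obtain both, we use equal pairs in one part of the input and opposite pairs in another, and prescribe only the sum of the two pairings' indices.

Fix $p>1$ and an even integer $t$ larger than an absolute constant. Set
$$q=\lceil p/(p-1)\rceil,\qquad m=4qt.$$
A *pairing* consists of $t$ disjoint pairs in $[m]$. Given pairings $\pi_a^+,\pi_a^-$ for $a\in\mathbb Z_K$, and an address $\kappa\in\mathbb Z_K$, draw $w=(x^+,x^-)\in\{0,1\}^{2m}$ as follows.

- Draw $a$ uniformly from $\mathbb Z_K$.
- Draw $x^+$ uniformly, subject to all pairs of $\pi_a^+$ being equal.
- Independently draw $x^-$ uniformly, subject to all pairs of $\pi^-_{\kappa-a}$ being opposite.

Let $b_1$ count the pairs of $x^+$ that equal $11$. Let $b_2$ and $b_3$ count the unpaired ones in $x^+$ and $x^-$. These are independent fair binomial variables with $n_1=t$ and $n_2=n_3=m-2t$ trials. Define $\nu_\kappa$ as the law of $w$ conditioned on
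$$\mathcal E=\big\{|w|=m,\ \text{and } |b_i-n_i/2|\le3\sqrt{n_i}\text{ for }i=1,2,3\big\}.$$

**Theorem 2.** (**Two-sided transfer,** proof in Appendix A.) *There are $K=\Theta(2^t)$, pairings, and a map $\chi:\{0,1\}^{2m}\to\mathbb Z_K$ with the following properties. All implied constants are absolute.*

*(i) For uniform $\kappa$ and $w\sim\nu_\kappa$, we have $\Pr[\chi(w)=\kappa]\ge0.99$.*

*(ii) Under the same law, $\mathbb E|\phi(w)|\le O(q^2m^{1/(2p)})\,\|\phi\|_p$ for every function $\phi$.*

*(iii) For every $\kappa$ and every real-valued submodular $h$, we have $|\mathbb E_{\nu_\kappa}h|\le O(q)\,\|h\|_p$.*

Each $\nu_\kappa$ is supported on an exponentially small fraction of the cube. Nevertheless, the factor in (iii) does not grow with the dimension.

## 4 Hiding violations in rare families

Let $k$ be the least odd integer with $r=\binom{k}{(k+1)/2}\ge100m$. Thus $k=O(\log m)$. A *label* is a vector in $\{-1,7\}^r$. Two labels are *compatible* if they both equal $7$ in at least $r/8$ positions. The complement of a label $\sigma$ is $6-\sigma$, taken coordinatewise.

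The next proposition encodes compatibility by submodularity. Its functional $\mathcal L_\sigma$ averages over all $r$ positions, which provides Requirement 3.

**Proposition 1.** (**A telescoping certificate,** proof in Appendix B.) *There is a cube of dimension $O(k^2)$ containing two pairs of selector bits, whose sums we call $u,v\in\{0,1,2\}$. On this cube there are functions $\Theta_{\sigma,\tau}$, bounded in absolute value by $A=k^{O(1)}$, and linear functionals $\mathcal L_\sigma$, such that:*

*(a) $\Theta_{\sigma,\tau}$ is submodular if $\sigma,\tau$ are compatible. For all labels, $\Theta_{\sigma,\tau}(y)$ is independent of $\sigma$ when $u\ne1$, and of $\tau$ when $v\ne1$.*

*(b) $\mathcal L_\sigma$ is nonnegative on submodular functions, and hence zero on affine functions. It is also zero on functions of $(u,v)$.*

*(c) $\mathcal L_\sigma(\Theta_{\sigma',\tau'})\le7$ for all labels, and $\mathcal L_\sigma(\Theta_{\sigma,6-\sigma})=-1$.*

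*(d) $|\mathcal L_\sigma(G)|\le k^{O(1)}\,\mathbb E_y\big[|G(y)|\,\mathbf 1_{(u,v)\ne(1,1)}\big]$ for every function $G$.*

**The hard instances.** Choose labels $\sigma^\kappa,\tau^\kappa$, for $\kappa\in\mathbb Z_K$, in one of two ways.

- **YES:** All labels are independent and uniform.
- **NO:** The $\sigma^\kappa$ are independent and uniform. For an independent uniform permutation $\beta$ of $\mathbb Z_K$, set $\tau^{\beta(\kappa)}=6-\sigma^\kappa$.

For $w\in\{0,1\}^{2m}$ with $|w|=m$, put $\sigma(w)=\sigma^{\chi(w)}$ and $\tau(w)=\tau^{\chi(w)}$. For all other $w$, both labels are identically $7$. Let
$$s(w)=\operatorname{sign}(|w|-m),\qquad \Lambda(w)=\sum_{i=-1}^1\big||w|-m-i\big|,$$
where $\operatorname{sign}(0)=0$. Define
$$\begin{aligned}
F(y,w_1,w_2)={}&\Theta_{\sigma(w_1),\tau(w_2)}(y)\\
&-4A\big[\mathbf 1_{u=1}\Lambda(w_1)+\mathbf 1_{v=1}\Lambda(w_2)+\mathbf 1_{u=v=1}\,s(w_1)s(w_2)\big]\\
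&-36A\,|y|\,(|w_1|+|w_2|)-56Am\,(u+v)^2.
\end{aligned}\tag{1}$$
There is a bound $R=m\,k^{O(1)}$ on $|F|$ that does not depend on the labels. The instance is $f=\frac12+\frac{F}{2R}$. It takes values in $[0,1]$ and has $4m+O(\log^2m)$ variables.

**Proposition 2.** (**YES instances are submodular,** proof in Appendix C.1.) *A YES instance is submodular with probability at least $0.99$.*

**Proposition 3.** (**NO instances are far from submodular,** proof in Appendix C.2.) *For every NO instance $f$ and every real-valued submodular $g$,*
$$\|f-g\|_p\ge q^{-3}\,m^{-1-1/(2p)}\,(\log m)^{-O(1)}.\tag{2}$$

**Proposition 4.** (**The two cases are hard to distinguish,** proof in Appendix C.3.) *For any algorithm making $Q$ adaptive queries, the acceptance probabilities in the two cases differ by at most $Q^2/K$.*

**Proof of the lower bound in Theorem 1.** By these propositions, a tester at the distance in (2) needs $\Omega(\sqrt K)=\Omega(2^{t/2})$ queries. For fixed $p>1$, take the largest even $t$ for which the bound in (2) is at least $\epsilon$. Then $t=\tilde\Omega(\epsilon^{-2p/(2p+1)})$.

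For $\ell_1$, run the construction with $p=1+1/\lceil\log t\rceil$, so that $q=O(\log t)$. Functions with values in $[0,1]$ satisfy $\|f-g\|_1\ge\|f-g\|_p^p$. By (2), this is at least $t^{-3/2}(\log t)^{-O(1)}$. Hence we may take $t=\tilde\Omega(\epsilon^{-2/3})$. ∎

## 5 A tester matching the lower bound

The tester first checks that $f$ is close to a *junta*, that is, a function of few variables. It then compares $f$ with a finite net of submodular functions.

**Lemma 2.** (**A small net,** proof in Appendix D.1.) *Fix $p\ge2$ and let $0<\delta<1/2$. There is $d=\tilde O(\delta^{-2p/(2p+1)})$ such that, for every $J$, the class of submodular functions $\{0,1\}^J\to[0,1]$ contains a $\delta$-net in $\ell_p$ of size $\exp\big((J/\delta)^{O(d)}\big)$.*

**Proposition 5.** (**The upper bound,** proof in Appendix D.2.) *For fixed $p\ge2$, we have $Q_p(\epsilon)\le2^{\tilde O(\epsilon^{-2p/(2p+1)})}$.*

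This completes Theorem 1.

## 6 Conclusion

We have determined $\log Q_p(\epsilon)$ up to logarithmic factors for every fixed $p\ge2$. In $\ell_2$, testing submodularity has the same exponent as learning a submodular function. The reason is that the signs of pairwise interactions tie values at exponentially rare inputs to values at typical ones.

For $1\le p<2$, our bounds do not meet. The lower exponent is $2p/(2p+1)$, while the $\ell_2$ tester gives the upper exponent $4/5$.

## Appendix A: Proof of two-sided transfer

We use two standard estimates for $\mathrm{Bin}(N,1/2)$ with $N$ large. Every value has probability $O(N^{-1/2})$. Every integer within $O(\sqrt N)$ of $N/2$ has probability $\Omega(N^{-1/2})$.

### A.1 Concave sequences

**Lemma 3.** *If $\phi$ is concave on $\{0,\dots,N\}$, $N$ is large, and $|b-N/2|\le3\sqrt N$, then $|\phi(b)|\le O(1)\,\mathbb E|\phi(\mathrm{Bin}(N,1/2))|$.*

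*Proof.* For each integer $1\le i\le\sqrt N$, concavity gives
$$\tfrac12\big(\phi(b-i)+\phi(b+i)\big)\le\phi(b)\le2\phi(b+i)-\phi(b+2i).$$
Average over $i$. Each argument receives weight $O(N^{-1/2})$ and lies within $5\sqrt N$ of $N/2$. ∎

### A.2 Choosing the pairings

With constant probability, $|b_i-n_i/2|\le\sqrt{n_i}$ for $i=1,2$. The value of $b_3$ that makes $|w|=2b_1+b_2+t+b_3$ equal to $m$ is then within $3\sqrt{n_3}$ of $n_3/2$. Therefore $\Pr[\mathcal E]=\Omega(m^{-1/2})$, and this probability does not depend on $\kappa$ or the pairings.

On $\mathcal E$, the string $w$ lies in
$$\mathcal W=\big\{w:\ |w|=m,\ \big||x^\pm|-m/2\big|\le9\sqrt m\big\}.$$
This set has uniform measure $O(m^{-1/2})$.

Choose all $2K$ pairings independently and uniformly. Say that $x$ *fits* $\pi_a^+$ if its pairs are equal, and fits $\pi_a^-$ if its pairs are opposite. Define the densities
$$\rho^\pm(x)=\frac{2^t}{K}\,\#\{a:x\text{ fits }\pi_a^\pm\},$$
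and let $\bar\rho^\pm$ be their expectations over the pairings. We need two bounds on $\bar\rho^\pm$.

- **A pointwise bound.** The density $\bar\rho^\pm$ is symmetric, so it is a ratio of layer probabilities. The numerator is $O(m^{-1/2})$, because at least $m/2$ bits are unpaired. Thus $\bar\rho^\pm(x)\le C_0$ whenever $\big||x|-m/2\big|\le9\sqrt m$, for an absolute constant $C_0$.

- **A norm bound.** For one pairing, the density is the product of $1\pm(-1)^{x_i+x_j}$ over its pairs. Hence the degree-$2l$ part of $\bar\rho^\pm$ has $\ell_2$ norm
$$\binom tl\binom m{2l}^{-1/2}\le\binom tl\Big/\binom{m/2}l\le(2q)^{-l}.$$
Hypercontractivity [14] states that $\|P\|_q\le(q-1)^{\deg P/2}\|P\|_2$ for $q\ge2$. It gives $\|\bar\rho^\pm\|_q\le\sum_{l\ge0}2^{-l}=2$.

Set $K=\lfloor2^t/(2000C_0)\rfloor$. A binomial variable with mean $\mu$ has $q$-th moment at most $(\mu+q)^q$. For each $x$, therefore,
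$$\big(\mathbb E\,\rho^\pm(x)^q\big)^{1/q}\le\bar\rho^\pm(x)+O(q).$$
It follows that $\mathbb E\|\rho^\pm\|_q=O(q)$. By independence, the $\ell_q$ norm of $\rho^+(x^+)\rho^-(x^-)$ under the uniform law on $\mathcal W$ has expectation $O(q^2)$.

Put $\chi(w)=a+a'$ if $\pi_a^+$ is the only plus pairing that $x^+$ fits and $\pi_{a'}^-$ is the only minus pairing that $x^-$ fits. Otherwise put $\chi(w)=0$. The pairings not used to draw $w$ are independent of it. Since $w\in\mathcal W$, the expected decoding error is at most $2K\cdot2^{-t}C_0\le10^{-3}$.

By Markov's inequality, some choice of pairings makes all three norms and the decoding error at most ten times their expectations. Fix this choice. Property (i) follows.

### A.3 Proof of (ii)

For uniform $\kappa$, the indices $a$ and $\kappa-a$ are independent. Before conditioning, $w$ therefore has density $\rho^+\rho^-$. After conditioning, its density is at most $O(\sqrt m)\,\rho^+\rho^-\mathbf 1_{\mathcal W}$.

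Let $p'=p/(p-1)\le q$. The $\ell_{p'}$ norm of this bound is
$$O(\sqrt m)\cdot O(q^2)\cdot m^{-1/(2p')}=O(q^2m^{1/(2p)}).$$
Hölder's inequality gives (ii).

### A.4 Proof of (iii)

Fix $\kappa$, and draw $w$ without conditioning on $\mathcal E$. Let $H(b_1,b_2,b_3)$ be the conditional mean of $h(w)$ given the three counts. By Section 3.1, $H$ is concave in each argument.

**Bounding the mean from above.** Replace the equal pairs by independent bits. By Lemma 1, this does not decrease the mean. The first half becomes uniform and independent of the second, whose density is $\rho^-$. Hence
$$\mathbb EH\le\|\rho^-\|_q\|h\|_p.$$

**Bounding the negative part.** Instead, replace the opposite pairs by independent bits, and call the new second half $\tilde x$. The counts do not involve those pairs. Applying Lemma 1 with $a$ and all other bits fixed gives
$$H(b)\ge\mathbb E[h(x^+,\tilde x)\mid b].$$
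Unconditionally, $\tilde x$ is uniform and independent of $x^+$, whose density is $\rho^+$. Hence
$$\mathbb E\max(-H,0)\le\mathbb E|h(x^+,\tilde x)|\le\|\rho^+\|_q\|h\|_p.$$

The two bounds give $\mathbb E|H|=O(q)\|h\|_p$. Apply Lemma 3 to each of the three arguments in turn. This gives $|H(b)|=O(q)\|h\|_p$ for every $b$ allowed by $\mathcal E$. Since $\mathcal E$ depends only on $b$, the mean $\mathbb E_{\nu_\kappa}h$ is an average of such values. ∎

## Appendix B: Proof of the telescoping certificate

### B.1 Functions of a counter and an index

Let $Z_0$ and $Z_1$ be the layers $(k-1)/2$ and $(k+1)/2$ of $\{0,1\}^k$. Both have size $r$. Let $\Gamma$ be the regular bipartite graph formed by the cube edges between them. Index labels by $Z_1$, and extend them by zero to the rest of the cube.

Put $N=k+1$. We consider functions $\Psi(j,z)$ of a counter $j\in\{0,\dots,N\}$ and an index $z\in\{0,1\}^k$, with the following notation.

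- The increment at step $\ell$ is $\Delta_\ell\Psi(z)=\Psi(\ell,z)-\Psi(\ell-1,z)$.
- $\Psi\preceq\Psi'$ means that $\Psi'-\Psi$ is nondecreasing in $(j,z)$.
- $\Psi$ is *admissible* if $\Delta_\ell\Psi(z)$ is independent of $z_\ell$ for each $\ell\le k$.
- Step $\ell\le k$ is *coupled* at $z$ if $\{z,z\oplus e_\ell\}$ is an edge of $\Gamma$.

**A bounded flow.** For compatible $\sigma,\tau$, let $S$ be the set of positions where both equal $7$. On $Z_1$, put $\xi=-1+\frac r{|S|}\mathbf 1_S$, so that
$$\sum_z\xi_z=0,\qquad -1\le\xi\le\min(\sigma,\tau).$$
Put $\xi=0$ outside $Z_1$. For incompatible labels, put $\xi=0$ everywhere.

For each ordered pair $(z,z'')\in Z_1^2$, take a uniformly random shortest path in $\Gamma$. Its length is even and at most $k$. Give its edges the alternating weights $-\xi_z/r,+\xi_z/r,\dots$. Let $\varphi(e)$ be the total expected weight of edge $e$. Weights cancel at interior vertices, so at every vertex
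$$\sum_{e\ni z}\varphi(e)=-\xi_z.$$
Coordinate permutations act transitively on the $r(k+1)/2$ edges. Each edge therefore lies on at most $2r$ paths in expectation, and $|\varphi|\le14$.

Define
$$\Phi(j,z)=\sum_{\ell\le j\text{ coupled at }z}\varphi(\{z,z\oplus e_\ell\})+\mathbf 1_{j=N}\,\xi_z.$$
Then $|\Phi|\le21k$ and $\Phi(0,\cdot)=\Phi(N,\cdot)=0$.

**Four bounding functions.** Put $T=100k$. Let $P(j,z)$ be $(k+1)|z|$ plus the number of steps $\ell\le j$ coupled at $z$. Define
$$\begin{aligned}
U^\tau&=TP+\mathbf 1_{j=N}\,\tau_z,&\qquad V^\sigma&=T\sum_{\ell\le\min(j,k)}(1+|z|-z_\ell)+\mathbf 1_{j=N}\,\sigma_z,\\
L&=-TP-\mathbf 1_{j=N,\,z\in Z_1},& L'&=\begin{cases}-T(j+|z|),&j<N,\\-T(2k+1),&j=N.\end{cases}
\end{aligned}$$
These functions and $\Phi$ are admissible. For compatible labels, we claim that
$$L,\,L'\ \preceq\ \Phi\ \preceq\ U^\tau,\,V^\sigma.\tag{3}$$

In each of the four differences, the terms carrying the factor $T$ increase along an edge by either zero or at least $T$. The remaining terms change by at most $56k<T$. It therefore suffices to check the edges with zero increase.

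- For $U^\tau$ and $L$, these are the uncoupled steps $\ell\le k$ and step $N$. The former change nothing. At step $N$, use $-1\le\xi_z\le\tau_z$ on $Z_1$.
- For $V^\sigma$, these are step $N$, the index edges at $j=0$, and the index edges in direction $1$ at $j=1$. At step $N$, use $\xi\le\sigma$. Along the other edges, $\Phi$ is constant.
- For $L'$, these are the index edges at $j=N$, where $\Phi=0$.

This proves (3).

### B.2 Proof of (a)

Let $W=4kT(j+|z|)$. Its increments exceed the absolute increments of the four bounding functions. Define $\Psi_{u,v}$ by this table.

| | $v=0$ | $v=1$ | $v=2$ |
|---|---|---|---|
| $u=0$ | $W$ | $U^\tau$ | $L'$ |
| $u=1$ | $V^\sigma$ | $\Phi$ | $L'$ |
| $u=2$ | $L$ | $L$ | $-W$ |

All entries are admissible and bounded in absolute value by some $A_0=O(k^3)$. For compatible labels, (3) shows that rows and columns decrease in the order $\preceq$.

The variable $y$ consists of the four selector bits, the index $z$, and a string $c\in\{0,1\}^{N^2}$. Let $j$ be $|c|-(N^2-N)/2$, clipped to $[0,N]$. With the convention $z_N=0$, put
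$$\Theta_{\sigma,\tau}(y)=\Psi_{u,v}(j,z)-4A_0\sum_{\ell\le j}(|z|-z_\ell)-A_1\big(|c|^2+|z|^2+(u+v)^2\big).$$
Here $A_1=k^{O(1)}$ is twice a uniform bound on the absolute value of the first two terms together.

For compatible labels, every interaction is nonpositive.

- Within the selector, within $c$, or within $z$, the last term dominates.
- Between a selector bit and a bit of $c$ or $z$, the table is decreasing.
- Between counter step $\ell$ and $z_i$ with $i\ne\ell$, the second term contributes $-4A_0$ and the first at most $4A_0$. For $i=\ell$, both contribute zero. A change of $c$ that leaves $j$ fixed also contributes zero.

Only row $u=1$ involves $\sigma$, and only column $v=1$ involves $\tau$. This proves (a).

### B.3 Proof of (b), (c) and (d)

For a function $G(y)$, let $G_{u,v}(j,z)$ be its mean over selectors with sums $(u,v)$ and strings with $|c|=(N^2-N)/2+j$. Let $(z,z')\in Z_0\times Z_1$ be a uniform edge of $\Gamma$. Write $G_*=G_{1,0}$ if $\sigma_{z'}=-1$, and $G_*=G_{0,1}$ otherwise. Define
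$$\begin{aligned}
\mathcal L_\sigma(G)={}&\mathbb E\Big[G_{1,0}(0,z')-G_{1,0}(0,z)+\sum_{\ell\le k:\,z'_\ell=0}\Delta_\ell G_{0,1}(z')+\Delta_NG_*(z')\Big]\\
&-\mathbb E\Big[G_{1,2}(N,z')-G_{1,2}(N,z)+\sum_{\ell\le k:\,z_\ell=1}\Delta_\ell G_{2,1}(z)+\Delta_NG_{2,1}(z)\Big].
\end{aligned}$$

The brackets follow two chains from $(0,z)$ to $(N,z')$, omitting the coupled steps. Suppose that all $G_{u,v}$ equal one function $\Psi$. The full increments along the two chains then have the same sum, which is the efficiency property. So the expression equals
$$-\frac1r\sum_{(z,\,z+e_\ell)\in\Gamma}\big[\Delta_\ell\Psi(z+e_\ell)-\Delta_\ell\Psi(z)\big].\tag{4}$$
This is minus a sum of interactions, and it vanishes for admissible $\Psi$.

If $G$ is submodular, then $G_{1,2},G_{2,1}\preceq G_{1,1}\preceq G_{1,0},G_{0,1}$. Replacing every $G_{u,v}$ by $G_{1,1}$ therefore cannot increase $\mathcal L_\sigma(G)$, and the result is nonnegative by (4). Functions of $(u,v)$ cancel in each difference. This proves (b).

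By (4) and (b), only $\Psi_{u,v}$ contributes to $\mathcal L_\sigma(\Theta_{\sigma',\tau'})$. By the definitions of the bounding functions, every term except $\Delta_NG_*$ is zero. What remains is the average, over $z'\in Z_1$, of $\sigma'_{z'}$ where $\sigma_{z'}=-1$ and of $\tau'_{z'}$ elsewhere. This proves (c).

Finally, $|\mathcal L_\sigma(G)|$ is bounded by a sum of $O(k)$ means of $|G|$. Each is taken over a set of measure $\Omega(k^{-3/2})$ on which $(u,v)\ne(1,1)$. This proves (d). ∎

## Appendix C: Proofs about the hard instances

### C.1 Proof of Proposition 2

Two independent labels share $\mathrm{Bin}(r,1/4)$ sevens. By the Chernoff bound, all pairs $(\sigma^\kappa,\tau^{\kappa'})$ are compatible except with probability $K^2e^{-r/32}\le0.01$. Assume that they are. Pairs involving the all-$7$ label are then compatible too. We check each type of interaction in (1).

- **Two bits of $w_1$.** If $u\ne1$, then $F$ is affine in $w_1$. If $u=1$, the interaction is zero unless the square's middle level is $m-1$, $m$ or $m+1$. There, the $\Theta$ term and the $s$ term each contribute at most $4A$, while the $\Lambda$ term contributes $-8A$. The case of $w_2$ is symmetric.

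- **A bit of $w_1$ and a bit of $w_2$.** The interaction is zero unless $u=v=1$ and both edges touch layer $m$. Then $\Theta$ contributes at most $4A$, and the $s$ term contributes $-4A$.

- **A bit of $y$ and a bit of $w_i$.** The bracket changes by at most $4$ along an edge in $w_i$. The interaction is therefore at most $4A+32A-36A=0$.

- **Two bits of $y$.** The function $\Theta$ is submodular. The bracket affects only pairs of selector bits and has absolute value at most $7m$. Its contribution is at most $112Am$, and the last term contributes $-112Am$. ∎

### C.2 Proof of Proposition 3

Let $G=2R(g-\frac12)$ and $h=G-F$. Draw $\kappa$ uniformly. Given $\kappa$, draw $w_1\sim\nu_\kappa$ and $w_2\sim\nu_{\beta(\kappa)}$ independently.

By Theorem 2(i), with probability at least $0.98$ the two labels are $\sigma^\kappa$ and $6-\sigma^\kappa$. Proposition 1(b) and (c) give
$$\mathbb E\,\mathcal L_{\sigma^\kappa}\big(F(\cdot,w_1,w_2)\big)\le-0.98+0.02\cdot7<-\tfrac12.$$
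The corresponding mean for $G$ is nonnegative. Put $\bar h_\kappa(y)=\mathbb E[h(y,w_1,w_2)\mid\kappa]$. Linearity and Proposition 1(d) yield
$$\tfrac12\le k^{O(1)}\,\mathbb E_{y,\kappa}\big[|\bar h_\kappa(y)|\,\mathbf 1_{(u,v)\ne(1,1)}\big].\tag{5}$$

If $u\ne1$, then $F$ is affine in $w_1$, so $h(y,\cdot,w_2)$ is submodular. Apply Theorem 2(iii) to $w_1$, and then Theorem 2(ii) to $w_2$:
$$\mathbb E_\kappa|\bar h_\kappa(y)|\le O(q)\,\mathbb E_{w_2}\|h(y,\cdot,w_2)\|_p\le O(q^3m^{1/(2p)})\,\|h(y,\cdot,\cdot)\|_p.$$
If $v\ne1$, the same bound follows by exchanging the halves. Substituting into (5) and using Jensen's inequality gives
$$\|h\|_p\ge q^{-3}m^{-1/(2p)}k^{-O(1)}.$$
Dividing by $2R=m\,k^{O(1)}$ proves (2). ∎

### C.3 Proof of Proposition 4

It suffices to consider a deterministic algorithm. Each query depends on at most one $\sigma^\kappa$ and one $\tau^{\kappa'}$. Reveal these labels in full.

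For fixed $\beta$, a transcript that reveals no pair of indices $(\kappa,\beta(\kappa))$ has the same probability in both cases, because all its labels are independent and uniform. In the YES case, draw $\beta$ independently of the transcript. At most $Q$ indices are revealed on each side, so such a pair occurs with probability at most $Q^2/K$. This bounds the total variation distance between the transcripts. ∎

## Appendix D: Proofs about the tester

For a set $B$ of coordinates, let $\mathrm{Inf}(B)=\frac12\mathbb E(f(x)-f(x'))^2$, where $x'$ is $x$ with $B$ resampled. This quantity is monotone and subadditive in $B$. It equals the squared $\ell_2$ distance from $f$ to the functions that ignore $B$.

We use three published results about functions with values in $[0,1]$.

- **(F1)** [7] Every submodular function is within $\zeta$ in $\ell_2$ of a polynomial of degree $O(\zeta^{-4/5}\log(1/\zeta))$.
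- **(F2)** [5, Theorem 1.1] Every submodular function is within $\zeta$ in $\ell_2$ of a submodular $[0,1]$-valued junta on $O(\zeta^{-2}\log(1/\zeta))$ variables.
- **(F3)** [6, Lemma 2.11 of the arXiv version] Suppose $f$ is $\zeta$-far in $\ell_2$ from all $J$-juntas. Partition the coordinates randomly into more than $20J^2$ parts. With probability at least $5/6$, the complement of every union of $J$ parts has influence at least $\zeta^2/4$.

### D.1 Proof of Lemma 2

Let $g$ be submodular with values in $[0,1]$, and put $S(x)=\sum_i\max(\partial_ig(x),0)$. The terms with $i\in x$ sum to at most $1$, since deleting those elements with positive marginals lowers $g$ by at least that sum. As $\partial_ig$ ignores $x_i$, the mean of $S$ under the product law of bias $\lambda$ is at most $1/\lambda$.

For an integer $s\ge1$, a uniform set is the union of $s$ independent sets of bias $1-2^{-1/s}\ge1/(2s)$. Since $S$ is nonincreasing, its $s$-th power at the union is at most the product of its values on these sets. Thus $\|S\|_s\le2s$. Complementing the input handles the negative marginals, so
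$$\Big\|\sum_i|\partial_ig|\Big\|_s\le4s.\tag{6}$$

Let $T_\eta$ be the noise operator that multiplies Fourier level $l$ by $e^{-\eta l}$, and let $D=(\mathrm{Id}-T_\eta)^2g$. Integrating the generator of $T_\eta$ and using (6) gives $\|D\|_s\le4s\eta$.

By (F1), the Fourier weight of $g$ above degree $l\ge2$ is $O((\log l/l)^{5/2})$. The multiplier defining $D$ is at most $\min(1,\eta l)^2$. Summing over dyadic ranges of $l$ gives $\|D\|_2=\tilde O(\eta^{5/4})$.

Interpolating between $\ell_2$ and $\ell_s$, with $s=\lceil p+\log(1/\eta)\rceil$, yields
$$\|D\|_p=\tilde O(\eta^{1+1/(2p)}).$$
We can therefore make $\|D\|_p\le\delta$ with $1/\eta=\tilde O(\delta^{-2p/(2p+1)})$.

The function $g-D=(2T_\eta-T_{2\eta})g$ takes values in $[-1,2]$. Truncate it at degree $d=O(\eta^{-1}\log(1/\delta))$, and round its coefficients to multiples of $\delta^p(J+1)^{-d}$. This changes it by at most $2\delta^p$ in $\ell_2$. After clipping to $[-1,2]$, the change in $\ell_p$ is $O(\delta)$.

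There are $\exp((J/\delta)^{O(d)})$ possible outcomes. Choose one submodular $g$ for each outcome that occurs, and rescale $\delta$ by a constant. ∎

### D.2 Proof of Proposition 5

Set $\delta=\epsilon/500$ and $\zeta=\delta^{p/2}/5$. Let $J_0$ be the junta size in (F2), and put $\theta=\zeta^2/J_0$ and $J=\lceil2/\theta\rceil$. Take enough samples that all estimates below are simultaneously accurate with probability at least $0.99$.

**Step 1: checking for a junta.** Partition the coordinates randomly into $21J^2$ parts. Estimate each part's influence within $\theta/4$, and keep those with estimate at least $3\theta/4$. Reject if more than $J$ parts are kept. Estimate the influence of the union of the other parts within $\zeta^2$, and reject if the estimate exceeds $3\zeta^2$. This takes $\mathrm{poly}(1/\epsilon)$ queries.

A submodular $f$ passes. By (6) with $s=1$, its coordinate influences sum to at most $1$, so at most $2/\theta$ parts are kept. By (F2), the union of the others has influence at most $\zeta^2+J_0\theta=2\zeta^2$.

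By (F3), a function that is $5\zeta$-far from all $J$-juntas is rejected with probability at least $5/6-0.01$. We may therefore fix a $[0,1]$-valued $J$-junta $h$ with $\|f-h\|_2\le5\zeta$, and hence $\|f-h\|_p\le\delta$. If $f$ is submodular, choose $h$ submodular by (F2).

**Step 2: comparing with the net.** Put $M=1000J^2$, and draw a uniform map $\pi:[n]\to[M]$. For $y\in\{0,1\}^M$, write $f_\pi(y)=f(y\circ\pi)$. Let $\nu$ be the uniform law on the middle layer of this cube. On any $2J$ coordinates, its density lies in $[1/2,2]$.

Let $\mathcal G$ be the union, over all $J$-subsets of $[M]$, of the $\delta$-nets from Lemma 2. Estimate $\mathbb E_\nu|f_\pi-g|^p$ within $\delta^p$ for every $g\in\mathcal G$. Accept exactly when some estimate is at most $(103\delta)^p$. By Hoeffding's inequality, the number of queries needed is
$$O(\delta^{-2p}\log|\mathcal G|)=2^{\tilde O(\epsilon^{-2p/(2p+1)})}.$$

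For each $y$ in the middle layer, $y\circ\pi$ is uniform over the choice of $\pi$. With probability at least $0.98$, therefore, $\pi$ is injective on the variables of $h$ and $\|f_\pi-h_\pi\|_{L^p(\nu)}\le100\delta$. Assume both events.

If $f$ is submodular, some $g\in\mathcal G$ is within $2\delta$ of $h_\pi$ in $L^p(\nu)$. The tester then accepts.

Conversely, suppose that the tester accepts with $g$. Then $\|h_\pi-g\|_{L^p(\nu)}\le204\delta$. Their difference depends on at most $2J$ variables, so $\|h_\pi-g\|_p\le408\delta$. Average $g$ over the coordinates outside the image of the variables of $h$, and rename the remaining coordinates. The result is a submodular $[0,1]$-valued function within $408\delta$ of $h$, and hence within $409\delta<\epsilon$ of $f$. ∎
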